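# The Limits of Sample Reuse in Stochastic Optimization with Convex Sampled Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies Euclidean stochastic optimization in which every sampled loss is convex, the stochastic subgradient has variance at most $\sigma^2$, and the regularity constants $L$ and $M$ constrain only the expected loss. Optimal regularized dual averaging uses each of $N$ samples once and has error $O\big(\frac{LR^2}{N^2}+\frac{(\sigma+M)R}{\sqrt N}\big)$, where $R$ bounds the initial distance to a solution. We prove that this rate is also optimal in the number of *distinct samples*. For every $\sigma>0$, no randomized method making $T$ first-order evaluations of stored samples at feasible points can improve it, once the dimension exceeds a polynomial in $T$ and the problem parameters. The same holds for the uniformly-optimal strongly convex rate. The obstacle is computational. With unlimited evaluations, the dimension-free sample complexity at accuracy $\epsilon<\sigma R/2$ is $\Theta\big(\frac{\sigma^2R^2}{\epsilon^2}+\log\log(4+\frac{LR+M}{\sigma})\big)$.

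## 1 Introduction

We consider the problem

$$\min_{x\in\mathcal X}\{\phi(x):=f(x)+h(x)\},\qquad f(x):=\mathbb E_\xi F(x,\xi),\tag{1}$$

where $\mathcal X\subset\mathbb R^n$ is convex, $h$ is a known convex regularizer, and $F(\cdot,\xi)$ is convex for every $\xi$. As in Chen, Lin and Peña [7], the expected loss satisfies

$$\frac\mu2\|x-y\|^2\le f(y)-f(x)-\langle f'(x),y-x\rangle\le\frac L2\|x-y\|^2+M\|x-y\|,\quad\forall x,y\in\mathcal X,\tag{2}$$

and the stochastic subgradient has variance at most $\sigma^2$ at each point. Let $x_0$ be the starting point and $x^*$ a solution. When $\|x_0-x^*\|\le R$, the optimal regularized dual averaging method (ORDA) of [7] has expected error

$$O\Big(\frac{LR^2}{N^2}+\frac{(\sigma+M)R}{\sqrt N}\Big)\tag{3}$$

after $N$ iterations. When $\mu>0$ and $\phi(x_0)-\phi(x^*)\le\mathcal V_0$, multi-stage ORDA reaches expected error $\epsilon$ in

$$O\Big(\sqrt{\frac L\mu}\,\log\frac{\mathcal V_0}\epsilon+\frac{\sigma^2+M^2}{\mu\epsilon}\Big)\tag{4}$$

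iterations. Both bounds match the classical lower bounds [15].

An iteration of ORDA spends one sample and one subgradient evaluation. The classical lower bounds attribute only the $\sigma$-terms to the samples. The terms in $L$ and $M$ come from noiseless instances, on which a single sample, evaluated repeatedly, solves the problem. One might therefore expect multiple passes over the data to remove these terms when $\sigma$ is small. We determine how much such reuse can save.

1. **A limited number of evaluations saves no samples.** For every $\sigma>0$, Eq.(3) is a lower bound for all methods that use $N$ samples and $T$ evaluations at feasible points, provided $n$ exceeds a polynomial in $T$ and the problem parameters. So is Eq.(4), for $L\ge2\mu$ and small $\epsilon/\mathcal V_0$. The hard instances have convex sampled losses and light-tailed noise.

2. **Unlimited evaluations remove almost all dependence on $L$ and $M$.** With
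$$Q:=\frac{\sigma^2R^2}{\epsilon^2},\qquad\Gamma:=4+\frac{LR+M}{\sigma},$$
a multi-stage method needs only $\log_2\log_2\Gamma+O(1+Q)$ samples. For Lipschitz $\phi$ on a set of diameter at most $2R$, it needs $\widetilde O(n)$ passes over them.

3. **The double logarithm is necessary.** For $\epsilon<\sigma R/2$ and large $n$, even an estimator that sees the sampled functions in full needs $\Omega(Q+\log\log\Gamma)$ samples.

For example, let $L=0$, $M=R=1$ and $\sigma=4\epsilon$. In high dimension, the statistical cost of the problem is $(1+o(1))\log_2\log_2(1/\epsilon)$ samples. Every first-order method with a dimension-free number of evaluations needs $\Omega(1/\epsilon^2)$.

## 2 Preliminary and Notations

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $[K]=\{1,\dots,K\}$. The letters $c,C$ denote positive absolute constants. The set $\mathcal X$ is compact and convex with nonempty interior, and $h$ and $F(\cdot,\xi)$ are convex and continuous on it. An instance specifies a subgradient $G(x,\xi)\in\partial_xF(x,\xi)$ with mean $f'(x)$ and

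$$\mathbb E\|G(x,\xi)-f'(x)\|^2\le\sigma^2,\quad\forall x\in\mathcal X.\tag{5}$$

All our hard instances satisfy the stronger light-tail condition used in [7]:

$$\mathbb E\exp\{\|G(x,\xi)-f'(x)\|^2/\sigma^2\}\le e,\quad\forall x\in\mathcal X.\tag{6}$$

They also have $h=0$, $x_0=0$, and $\mathcal X$ a ball centered at the origin. We assume $\sigma>0$ throughout.

The *convex class* consists of the instances that satisfy Eq.(2) with $\mu=0$, Eq.(5), and $\|x_0-x^*\|\le R$. The *strongly convex class* has $\mu>0$, and $\phi(x_0)-\phi(x^*)\le\mathcal V_0$ replaces the distance bound.

For $T\ge N\ge1$, an *$(N,T)$-method* knows $\mathcal X,h,x_0$ and the constants of the class. It accesses i.i.d. samples $\xi_1,\dots,\xi_N$ through $T$ adaptive queries. A query $(x,j)\in\mathcal X\times[N]$ returns $F(x,\xi_j)$ and $G(x,\xi_j)$. The method then outputs $\widehat x\in\mathcal X$, and its *error* is $\mathbb E\phi(\widehat x)-\phi(x^*)$. It may be randomized, and its other computations are unrestricted.

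## 3 Lower Bounds for Methods that Reuse Samples

Deterministic lower bounds use functions that disclose one new direction per evaluation. We turn such a function into a stochastic problem that discloses one new direction per *sample*.

**Definition 1** *Let $K\le B$ be integers. A $B$-chain of length $K$ is a pair $(\varphi,A)$ with the following properties.*

- *The matrix $A\in\mathbb R^{K\times K}$ is lower triangular and $\|A\|\le1$.*
- *The function $\varphi:\mathbb R^K\to\mathbb R$ is convex, $C^2$ and nondecreasing in each coordinate, with $\|\nabla\varphi\|\le H$ and $\|\nabla^2\varphi\|\le\beta$ for some $H,\beta\in[1,B]$.*
- *For each $k\ge2$ and all $t,y\in\mathbb R^K$,*

$$\|t-Ay\|_\infty\le\tfrac1B\ \text{ and }\ \max_{j\ge k-1}|y_j|\le\tfrac1B\quad\Longrightarrow\quad\partial_k\varphi(t)=0.\tag{7}$$

A $B$-chain remains one when $B$ is increased. After subtracting a constant we may assume $\varphi(0)=0$. Fix a convex $C^2$ function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi'=1$ on $[1,\infty)$ and $\chi''\le2$.

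---

**Construction 1** Sampled losses built from a $B$-chain

---

**Parameters**: $\eta=B^{-4}$, $\rho=B^{-60}$, $s=B^{-115}$, $m=B^{18}$, $\Lambda=B^{20}$, $D=2^{B^{44}}$.

1. **Words.** A *letter* is a tuple in $[D]\times[K]\times\{\pm1\}\times[B^2+1]$. Its entries are its *identity*, *level*, *sign* and *copy number*. A *word* is a sequence of $1$ to $K$ letters with distinct identities, in which the first letter has level $1$ and, for $r\ge2$, the $r$-th has level in $\{2,\dots,r\}$. For a word $\nu$, let $|\nu|$ be its length and $S(\nu)$ its set of identities. Let $\omega(\nu),k(\nu),\varsigma(\nu)$ be the identity, level and sign of its last letter. Deleting that letter gives the *parent* $\nu^-$, which may be empty.

2. **Vectors.** Draw independent $\mathcal N(0,I_n/n)$ vectors $u_j$ for $j\in[K]$, and $z_{\nu,i}$ for all words $\nu$ and $i\in[m]$. With $w_\emptyset=0$, set
$$v_k=\sum_jA_{kj}u_j,\qquad w_\nu=\frac1{\sqrt m}\sum_{i=1}^mz_{\nu,i},\qquad a_\nu=v_{k(\nu)}+\eta w_\nu+\rho\,\varsigma(\nu)w_{\nu^-}.$$

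3. **Pieces.** A *piece* is either a word $\nu$, with slope $a_\nu$, or a *trigger* $(\nu,i,\pm)$, with slope $\pm z_{\nu,i}$.

4. **Samples.** A sample $\xi=(\omega,\zeta)$ consists of a uniform identity $\omega\in[D]$ and an independent standard Gumbel offset for each piece.

5. **Loss.** With $t=(t_1,\dots,t_K)$, define
$$t_k=\max\{\langle a_\nu,x\rangle+s\zeta_\nu:\ k(\nu)=k,\ \omega(\nu)=\omega\},\qquad k\in[K],$$
$$t_0=\max\{\pm\langle z_{\nu,i},x\rangle+s\zeta_{\nu,i,\pm}:\ \omega\in S(\nu),\ i\in[m]\},$$
$$F(x,\xi)=\Phi(t_0,t):=\varphi(t)+\chi\big(\Lambda t_0-B^2-\varphi(t)\big).$$
The vector $G(x,\xi)$ is the sum over $0\le k\le K$ of $\partial_k\Phi(t_0,t)$ times the slope of the piece attaining $t_k$. Ties are broken in a fixed order.

---

The vectors in Step 2 are drawn once and define the instance. Since $0\le\chi'\le1$, the map $(a,b)\mapsto a+\chi(b-a)$ is convex and nondecreasing in both arguments. Hence $\Phi$ is convex and nondecreasing, $F(\cdot,\xi)$ is convex, and $G$ is a subgradient.

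The construction works as follows. A method sees the useful direction $v_k$ only inside some $a_\nu$, mixed with a small mark $w_\nu$ that records which samples were used to find it. If a query carries this mark, then $t_0$ is large for every sample recorded in it. Such a sample returns only one of the $m$ summands of a mark, and $T\ll m$ answers do not suffice to remove the mark. A sample that is not recorded does answer, but the term $\rho w_{\nu^-}$ makes its answer extend an existing record. Reaching level $k$ therefore takes $k$ different samples. On the other hand, a fixed point carries the marks of only an exponentially small fraction of identities, so the noise is small.

### 3.1 Sample Complexity

We first give a general theorem for an arbitrary chain. For $\lambda\in[0,3]$, write

$$g(y)=\varphi(Ay)+\tfrac\lambda2\|y\|^2,\qquad g^*=\min_{\|y\|\le1}g(y),\qquad g^\circ=\min_{\|y\|\le1,\ y_K=0}g(y).$$

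**Theorem 1** *There is an absolute constant $B_0$ such that the following holds. Let $B\ge\max\{B_0,T\}$ and $n\ge B^{310}$, and let $(\varphi,A)$ be a $B$-chain of length $K=N+1$. For every $(N,T)$-method there is an instance on the unit ball of $\mathbb R^n$, with $h=0$, such that:*

*(a) every $F(\cdot,\xi)-\frac\lambda2\|\cdot\|^2$ is convex, and Eq.(6) holds with $\sigma=1/B$;*

*(b) on the ball, the gradient of $f-\frac\lambda2\|\cdot\|^2$ is bounded by $2H$ and is $3\beta$-Lipschitz;*

*(c) $f(0)-f(x^*)\le g(0)-g^*+\frac1B$, and the error of the method is at least $\frac12\big(g^\circ-g^*-\frac1B\big)$.*

Appendix A contains the proof. In Appendix B we apply the theorem to a smooth chain and to a smoothed maximum, which gives the next two corollaries.

**Corollary 1** *If $n\ge(T\Gamma)^C$, then for every $(N,T)$-method some instance of the convex class satisfies Eq.(6) and*

$$\mathbb E\phi(\widehat x)-\phi(x^*)\ge c\Big(\frac{LR^2}{N^2}+\frac{(\sigma+M)R}{\sqrt N}\Big).$$

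**Corollary 2** *Let $L\ge2\mu>0$, $\epsilon\le c\mathcal V_0$ and $n\ge\big(T\cdot\frac L\mu\cdot\frac{\mathcal V_0}\epsilon\cdot(1+\frac{M^2+L\mathcal V_0}{\sigma^2})\big)^C$. If an $(N,T)$-method has error at most $\epsilon$ on every instance of the strongly convex class that satisfies Eq.(6), then*

$$N\ge c\Big(\sqrt{\frac L\mu}\,\log\frac{\mathcal V_0}\epsilon+\frac{\sigma^2+M^2}{\mu\epsilon}\Big).$$

These bounds match Eq.(3) and Eq.(4) up to constants. In particular, the sample complexity of methods with a dimension-free number of evaluations is discontinuous at $\sigma=0$. One sample suffices there, whereas any positive noise level forces as many samples as an optimal deterministic method takes steps, up to a constant.

### 3.2 Scope of the Lower Bounds

The proof uses two features of the model. First, queries lie in the feasible ball. Second, Eq.(2) constrains only $f$. The sampled losses are Lipschitz, but their Lipschitz constants grow polynomially with $T$. The corollaries therefore make no claim about the smaller classes in which every sampled loss satisfies Eq.(2), or in which the noise is bounded by $\sigma$ almost surely.

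## 4 Multi-stage Minimization with Unlimited Evaluations

The limit on $T$ cannot be dropped. Algorithm 1 follows the recursive regularization scheme of [2, 9] and ends with a proximal mapping, as ORDA does. Its distinguishing feature is the schedule: the radii $r_k$ shrink doubly exponentially, although the batch sizes decrease to one.

---

**Algorithm 1** Multi-stage Regularized Empirical Minimization

---

**Initialization**: Set $\gamma=2L+4(M+\sigma)^2/\epsilon$ and $r_k=2^{1-2k-2^k}R$. Let $J$ be the least positive integer with $\gamma r_J^2\le\epsilon/2$.

**Iterate** for $k=1,\dots,J$:

1. Set $\lambda_k=2^{-k}\epsilon/r_{k-1}^2$ and $N_k=\lceil4^{6-k}Q\rceil$.
2. Let $\widehat f_k$ be the average of $N_k$ fresh sampled losses.
3. $x_k=\arg\min_{x\in\mathcal X}\big\{\widehat f_k(x)+h(x)+\sum_{i=1}^k\frac{\lambda_i}2\|x-x_{i-1}\|^2\big\}$.

**Output**: $\widehat x=\arg\min_{x\in\mathcal X}\big\{\langle G(x_J,\xi),x\rangle+h(x)+\frac\gamma2\|x-x_J\|^2\big\}$, with $\xi$ fresh.

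---

**Theorem 2** *(a) On the convex class, Algorithm 1 has error at most $\epsilon$ and uses at most $\log_2\log_2\Gamma+1400Q+4$ samples.*

*(b) If moreover $\operatorname{diam}\mathcal X\le2R$ and $\phi$ is $G_0$-Lipschitz with $G_0$ known, then the same guarantee can be obtained with $O\big(n\log(\Gamma+Q+G_0R/\epsilon)\big)$ evaluations per sample.*

*(c) On the strongly convex class, error $\epsilon$ is attainable with unlimited evaluations of $O\big(\frac{\sigma^2}{\mu\epsilon}+\log\log(4+\frac{\mathcal V_0}\epsilon+\frac L\mu+\frac{M^2}{\mu\epsilon})\big)$ samples.*

The next theorem shows that part (a) is tight.

**Theorem 3** *Suppose $LR+M\ge(2N)^{2^{N+2}}\sigma$ and $n$ is sufficiently large in terms of $N$. Then every estimator given the $N$ sampled functions in full has error at least $\sigma R/2$ on some instance of the convex class that satisfies Eq.(6).*

The proofs are in Appendices C and D. For $\epsilon<\sigma R/2$, Theorem 3 forces

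$$N+3+\log_2\log_2(2N)\ge\log_2\log_2\Gamma,$$

and the two-point bound in Appendix B forces $N\ge cQ$. The number of samples needed to handle all dimensions is therefore $\Theta(Q+\log\log\Gamma)$. For fixed $Q>4$ it is $(1+o(1))\log_2\log_2\Gamma$ as $\Gamma\to\infty$. Thus convex losses, a bounded domain and light-tailed noise do not by themselves give any dimension-free sample bound.

## 5 Related Works

Table 1 compares three levels of access to the samples.

| Access | Convex $f$ | Strongly convex $f$ | Source |
|---|---|---|---|
| One evaluation per sample | $\Theta\big(\sqrt{\frac{LR^2}\epsilon}+\frac{(\sigma+M)^2R^2}{\epsilon^2}\big)$ | $\Theta\big(\sqrt{\frac L\mu}\log\frac{\mathcal V_0}\epsilon+\frac{\sigma^2+M^2}{\mu\epsilon}\big)$ | [7, 10, 15] |
| At most $n^c$ evaluations | Same as above | Same as above | Corollaries 1, 2 |
| Unlimited evaluations | $\Theta(Q+\log\log\Gamma)$ | $O\big(\frac{\sigma^2}{\mu\epsilon}+\log\log(\cdot)\big)$ | Theorems 2, 3 |

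Table 1: Samples needed for error $\epsilon$, for small $\epsilon$ and large $n$, under the conditions of the cited results.

The lower bounds of [1, 15] count oracle calls. So do the finite-sum bounds of [19] and the non-convex bounds of [6], both of which allow a sample to be revisited. They do not separately bound the number of samples when further calls are cheap. Our chains adapt the classical functions of [15, 16], with local smoothing in the spirit of [11]. Hiding directions at random follows [14, 19].

The closest lower bounds concern overfitting in stochastic convex optimization. They apply to gradient descent [4, 13], to full-batch methods [3], or to procedures required to report accurate gradients [12]. The idea that subgradients can write information about the sample into the iterates comes from [3, 4]. Our lower bound covers arbitrary adaptive access to individual samples. To achieve this, the construction makes the recorded information accumulate along the chain while $f$ remains smooth.

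The closest upper bound is due to Foster et al. [9]. For smooth unconstrained problems with convex sampled losses, they find an $\epsilon$-stationary point from $O(\sigma^2\epsilon^{-2}\log^3(LR/\epsilon))$ samples, and they propose finite-sum solvers for the subproblems. We use a non-smooth version of their distance estimate, together with a telescoping inequality from [8]. For objective values, Theorems 2 and 3 show that the dependence on $L$ and $M$ is additive and doubly logarithmic. Corollary 1 shows that, on a ball, attaining this dependence with a dimension-free number of evaluations requires further assumptions. Regularity of the individual losses is one such assumption; see [17] for gains from sample reuse in federated optimization.

## 6 Conclusions and Future Works

Under the assumptions of [7], ORDA and its multi-stage extension use an optimal number of samples, up to constants, among first-order methods with a dimension-free number of feasible queries. Unlimited evaluations reduce the contribution of $L$ and $M$ in the convex class to a double logarithm, and no further.

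Our lower bounds hold up to $n^c$ evaluations, for a small exponent that we have not optimized, while the upper bound uses $\widetilde O(n)$ passes. The trade-off between these regimes remains open. It would also be useful to treat $\mathcal X=\mathbb R^n$, and to decide whether the dependence on $\mathcal V_0$ in Theorem 2(c) is needed.

## Appendix A: Proof of Theorem 1

All numerical inequalities below hold once $B_0$ is large enough. Until A.4, $F$ and $f$ refer to Construction 1 without the quadratic term. Put

$$\iota=B^{-130},\qquad p=e^{-B^{43}},\qquad U=[u_1,\dots,u_K],\qquad f_0(x)=\varphi(AU^\top x).$$

### A.1 Basic Estimates

Call $u_j$, $z_{\nu,i}$ and $w_\nu$ the *named vectors*. There are at most $K(2DK(B^2+1))^K$ words. Hence there are fewer than $e^{B^{45}}-1$ pieces and named vectors in total.

Let $\mathcal G$ be the event that the Gram matrix of all the $u_j$ and $z_{\nu,i}$ is entrywise within $\iota$ of the identity. Each entry fails with probability at most $2e^{-cn\iota^2}\le2e^{-cB^{50}}$, so $\Pr(\mathcal G)\ge1-p$. On $\mathcal G$, the norms of $U$, $v_k$, $z_{\nu,i}$ and $w_\nu$ are at most $1.1$. Also $\|a_\nu-v_{k(\nu)}\|\le2\eta$, and every slope has norm at most $2$. We assume $\mathcal G$ in the rest of A.1 and in A.2.

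Call a family of offsets *small* if $s|\zeta|\le B^{-69}$ for each member. A standard Gumbel variable satisfies $\Pr(|\zeta|>r)\le2e^{-r}$. Thus a family of at most $e^{B^{45}}$ offsets is small with probability at least $1-p/3$. For small offsets and $\|x\|\le1$,

$$\|t-AU^\top x\|_\infty\le3\eta,\qquad\max_{0\le k\le K}|t_k|\le3.\tag{8}$$

If $\|t\|_\infty\le3$, then $|\varphi(t)|\le3B^{3/2}$, and consequently

$$t_0\le B^{-19}\ \Longrightarrow\ \Phi=\varphi\text{ near }(t_0,t),\tag{9}$$

$$t_0\ge\tfrac12B^{-17}\ \Longrightarrow\ \partial_k\Phi(t_0,t)=0\text{ for all }k\ge1.\tag{10}$$

At every point, $\|\nabla\Phi\|_1\le\Lambda+B^{3/2}$, $\|\nabla^2\Phi\|\le9\Lambda^2$ and $\|G\|\le3\Lambda$.

For $\|x\|\le1$, call an identity $\omega$ *exposed at $x$* if $|\langle z_{\nu,i},x\rangle|>2\sqrt\iota$ for some $(\nu,i)$ with $\omega\in S(\nu)$. Suppose $q\ge1$ of the vectors $z_{\nu,i}$ satisfy this inequality. Adding them with suitable signs gives $4q^2\iota<q+q^2\iota$, so $q<1/\iota$. A uniform identity is therefore exposed at $x$ with probability at most $K/(\iota D)\le p/3$.

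### A.2 Noise and Smoothness

**Lemma 1** *On the unit ball, $\|f'-\nabla f_0\|\le9B^{-5/2}$, and Eq.(6) holds with $\sigma=1/B$.*

*Proof.* Fix $x$. With probability at least $1-p$, the offsets are small and $\omega$ is not exposed at $x$. Then Eq.(9) applies, and Eq.(8) gives

$$\|G-\nabla f_0(x)\|\le2\eta H\sqrt K+\|U\|\,\beta\cdot3\eta\sqrt K\le8B^{-5/2}.$$

In all cases $\|G-\nabla f_0(x)\|\le4\Lambda$, which proves the first claim. For the second,

$$\mathbb E\exp\{B^2\|G-f'(x)\|^2\}\le\exp\{289B^{-3}\}+p\exp\{36B^{42}\}\le e.\qquad\blacksquare$$

**Lemma 2** *The function $f$ is $C^2$, and $\|\nabla^2f\|\le3\beta$ on the unit ball.*

*Proof.* Let $\ell_k(x,\omega)=s\ln\sum_a\exp(\langle a,x\rangle/s)$, where $a$ ranges over the slopes in the definition of $t_k$. Multiplying Gumbel distribution functions shows that, for fixed $(x,\omega)$, the variable $t_k$ has the law of $\ell_k+s\zeta_k'$ with $\zeta'_k$ standard Gumbel. The $K+1$ maxima use disjoint sets of offsets, so the $\zeta_k'$ may be taken independent. Hence

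$$f(x)=\mathbb E\bar F(x),\qquad\bar F(x):=\Phi\big((\ell_k(x,\omega)+s\zeta'_k)_{k=0}^K\big).$$

The gradient $\nabla\ell_k$ is a weighted average of the slopes. For a unit vector $d$, the number $s\,d^\top\nabla^2\ell_k\,d$ is the variance of $\langle a,d\rangle$ under the same weights. Thus $\nabla\bar F$ is uniformly bounded and $\|\nabla^2\bar F\|\le B^{136}$ on $\mathbb R^n$. We may differentiate twice under the expectation. In particular, $f$ is $C^2$ and $f'=\nabla f$.

Fix $x$ in the ball and a unit vector $d$. With probability at least $1-p$, the family $\zeta'$ is small and $\omega$ is exposed at neither $x$ nor $d$. Each $\ell_k$ lies within $sB^{45}=B^{-70}$ of the largest of its linear terms, so Eq.(9) applies to $\bar F$ on this event. Moreover, every word with $\omega(\nu)=\omega$ satisfies

$$|\langle a_\nu-v_{k(\nu)},d\rangle|\le2\eta\sqrt{m\iota}+2\rho=4\rho.$$

It follows that $d^\top\nabla^2\ell_k\,d\le16\rho^2/s=16B^{-5}$ for $k\ge1$. The chain rule now yields

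$$d^\top\nabla^2f(x)\,d\le\beta\big(\|U\|+2\eta\sqrt K\big)^2+16B^{-5}H\sqrt K+pB^{136}\le3\beta.\qquad\blacksquare$$

### A.3 What a Method Can Learn

Let $Z$ be the matrix whose columns are all the $u_j$ and $z_{\nu,i}$. Each named vector and each slope has the form $q=Z\mathbf q$, where the coefficient vector $\mathbf q$ is deterministic and is read off from Step 2. Named vectors have $\|\mathbf q\|=1$.

A query *reveals* the piece attaining $t_k$, for each $0\le k\le K$ with $\partial_k\Phi(t_0,t)\ne0$. A run reveals at most $KT\le B^2$ words and at most $T\le B$ triggers. We regard $\widehat x$ as a final query point.

**Lemma 3** *With probability at least $1/2$ over $Z$, the samples and the method's randomness, the event $\mathcal G$ holds, all samples have small offsets, and the following is true. For each query point $x$ there is a vector $\mathbf y$, in the span of the coefficient vectors of the previously revealed pieces, such that*

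$$|\langle q,x\rangle-\langle\mathbf q,\mathbf y\rangle|\le\iota\quad\text{for every named vector }q.\tag{11}$$

*Proof.* Condition on the method's randomness and on samples with small offsets. Both are independent of $Z$.

Lowering coordinates at which the partial derivatives of $\Phi$ vanish leaves its value unchanged: convexity gives one inequality and monotonicity the other. The original tangent plane then supports $\Phi$ at the new point, so the gradient is unchanged too. By Eq.(8), on $\mathcal G$ each answer can therefore be computed from the revealed pieces alone, by setting the remaining $t_k$ to $-3$.

A *script* specifies, for each of the $T$ queries and each $k$, either a piece or nothing. There are at most $e^{2B^{47}}$ scripts. Fix one. Run the method with answers computed by the preceding rule from the scripted pieces, whether or not they attain the maxima.

Consider a query point $x$ of this run. Let $\Pi$ be the orthogonal projection onto the span of the coefficient vectors scripted before it. Then $x$ is a function of $Z\Pi$. For a named vector $q$, the centered Gaussian vector $Z(I-\Pi)\mathbf q$ is independent of $Z\Pi$ and has covariance at most $I_n/n$. Thus

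$$\Pr\big(|\langle Z(I-\Pi)\mathbf q,x\rangle|>\iota\big)\le2e^{-n\iota^2/2}\le2e^{-B^{50}/2}.$$

A union bound over scripts, query points and named vectors gives Eq.(11), with $\mathbf y=\Pi Z^\top x$, except with probability $p$. On $\mathcal G$, the actual run coincides with the run of its own script. The total failure probability is at most $(N+2)p\le1/2$. $\blacksquare$

**Lemma 4** *On the event of Lemma 3, $|\langle u_K,\widehat x\rangle|\le\iota$.*

*Proof.* We prove the following invariant by induction over the queries:

> The parent of every revealed word is empty or revealed. For every revealed trigger $(\nu,i,\pm)$, the word $\nu$ is revealed.

Assume it holds before a query point $x$. Let $\mathcal R$ be the set of words revealed so far. Write $\mathbf y$ as $\sum_{\nu\in\mathcal R}c_\nu\mathbf a_\nu$ plus a combination of the coefficient vectors of revealed triggers. We first derive three consequences.

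*(i) Every $\nu\in\mathcal R$ has $k(\nu)\le|\nu|\le N$.* Each nonempty prefix of $\nu$ was revealed by some sample, and so ends with that sample's identity. The identities in $\nu$ are distinct, and there are only $N$ samples.

*(ii) If $\nu\notin\mathcal R$, then $|\langle w_\nu,x\rangle|\le\iota$ and $|\langle z_{\nu,i},x\rangle|\le\iota$ for all $i$.* The coordinate $\mathbf z_{\nu,i}$ occurs only in $\nu$, its children and its triggers. None of these is revealed, so Eq.(11) gives the claim.

*(iii) If $|\langle u_j,x\rangle|>1/B$, then some $\pi\in\mathcal R$ has $|\pi|\ge j$ and $|\langle w_\pi,x\rangle|\ge B^{-8}$.* We have $\langle\mathbf u_j,\mathbf y\rangle=\sum_{\nu\in\mathcal R}c_\nu A_{k(\nu),j}$. Only words with $|\nu|\ge k(\nu)\ge j$ contribute, and the entries of $A$ are at most $1$ in absolute value. Let $\pi$ maximize $|c_\pi|$ among revealed words of length at least $j$. Then $|c_\pi|\ge\frac12B^{-3}$. The revealed children of $\pi$ are among these words, so

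$$\alpha:=\eta c_\pi+\rho\sum_{\nu\in\mathcal R:\ \nu^-=\pi}\varsigma(\nu)c_\nu\quad\text{satisfies}\quad|\alpha|\ge(\eta-B^2\rho)|c_\pi|\ge\tfrac13B^{-7}.$$

If neither trigger $(\pi,i,\pm)$ is revealed, then $\langle\mathbf z_{\pi,i},\mathbf y\rangle=\alpha/\sqrt m$. For the at most $B$ other indices $i$, Eq.(11) gives $|\langle\mathbf z_{\pi,i},\mathbf y\rangle|\le2$. Therefore

$$|\langle w_\pi,x\rangle|\ge\Big(1-\frac Bm\Big)|\alpha|-\frac{2B}{\sqrt m}-\iota\ge B^{-8}.$$

Now let the query use a sample with identity $\omega$. If it reveals a trigger $(\nu,i,\pm)$, then $t_0>B^{-19}$ by Eq.(9). Hence $|\langle z_{\nu,i},x\rangle|>\iota$, and (ii) gives $\nu\in\mathcal R$. If it reveals a word of level $1$, that word has an empty parent.

Suppose it reveals a word of level $k\ge2$. Then $\partial_k\varphi(t)\ne0$. By Eq.(7) and Eq.(8), some $j\ge k-1$ has $|\langle u_j,x\rangle|>1/B$. Take $\pi$ from (iii). For some $i$,

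$$|\langle z_{\pi,i},x\rangle|\ge B^{-8}/\sqrt m=B^{-17}.$$

If $\omega$ belonged to $S(\pi)$, Eq.(10) would give $\partial_k\Phi=0$, a contradiction. So $\omega\notin S(\pi)$.

Since $k-1\le|\pi|\le K-1$, appending a letter of identity $\omega$ and level $k$ to $\pi$ produces a word. Give this letter the sign of $\langle w_\pi,x\rangle$. Choose its copy number so that the new word is not in $\mathcal R$, which is possible because $|\mathcal R|\le B^2$. By (ii), the term of this word in the maximum $t_k$ is at least

$$\langle v_k,x\rangle+\rho B^{-8}-\iota-B^{-69}=\langle v_k,x\rangle+B^{-68}-\iota-B^{-69}.$$

A competing word whose parent is not in $\mathcal R$ is itself not in $\mathcal R$. By (ii), its term is at most $\langle v_k,x\rangle+\iota+B^{-69}$, which is strictly smaller. The word attaining $t_k$ therefore has a revealed parent, and the induction is complete.

Finally, apply (i) at $\widehat x$. No revealed word has level $K$, and $A$ is lower triangular. Hence $\langle\mathbf u_K,\mathbf y\rangle=0$, and Eq.(11) gives the claim. $\blacksquare$

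### A.4 Completing the Proof

Add $\frac\lambda2\|x\|^2$ to every sampled loss. This known term changes neither the noise nor the information in an answer. By Lemmas 3 and 4, we can fix $Z\in\mathcal G$ for which $|\langle u_K,\widehat x\rangle|\le\iota$ with probability at least $1/2$. Lemmas 1 and 2 give (a) and (b).

The matrix $\bar U=U(U^\top U)^{-1/2}$ has orthonormal columns, and $\|U-\bar U\|\le K\iota$. By Lemma 1, up to an additive constant, $f$ is within $B^{-2}$ on the unit ball of

$$g(\bar U^\top x)+\tfrac\lambda2\|(I-\bar U\bar U^\top)x\|^2.$$

This function has minimum $g^*$ on the ball and value $g(0)$ at the origin. When $|\langle u_K,x\rangle|\le\iota$, its value is at least $g^\circ-(H+3)(K+1)\iota$. Since the excess loss is always nonnegative, (c) follows. $\blacksquare$

## Appendix B: Proofs of Corollaries 1 and 2

It suffices to obtain each term separately, since a sum of three terms is at most three times the largest. Replacing $F(x,\xi)$ by $aF(x/r,\xi)$ on the ball of radius $r$ multiplies errors by $a$, gradients and noise by $a/r$, and curvature by $a/r^2$. We always take $B\ge a/(r\sigma)$, so Eq.(6) holds after rescaling.

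**The term in $M$.** Let $A=-I$, $\lambda=K^{-1/2}$, $\delta=1/(64K^{3/2})$, and

$$\varphi(t)=\mathbb E\max_k\{t_k-7k\delta+\delta\upsilon_k\},$$

where the $\upsilon_k$ are independent with a fixed smooth density supported in $[-1,1]$. We may take $H=1$ and $\beta=C\sqrt K/\delta$. If $|t_{k-1}|,|t_k|\le2\delta$, term $k-1$ exceeds term $k$ by at least $\delta$. So Eq.(7) holds for $B\ge1/\delta$.

The function $g$ is within $8K\delta=1/(8\sqrt K)$ of $\max_k(-y_k)+\frac\lambda2\|y\|^2$. The latter vanishes at $0$, is nonnegative when $y_K=0$, and has minimum $-1/(2\sqrt K)$ on the ball. Theorem 1 therefore gives an instance with initial gap at most $1/\sqrt K$ and error at least $1/(16\sqrt K)$. Since $\|\nabla f\|\le3$, it satisfies Eq.(2) with $(\mu,L,M)=(\lambda,0,6)$.

- For the convex class, take $r=R$ and $a=MR/6$. The error is at least $MR/(96\sqrt K)$.
- For the strongly convex class, take $\bar M^2=\min\{M^2,36\mu K\mathcal V_0\}$, $r=\bar M/(6\mu\sqrt K)$ and $a=\bar Mr/6$. The error is at least $\frac1{16}\min\{\mathcal V_0,M^2/(36\mu K)\}$.

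**The term in $L$.** For $\lambda\in(0,3]$, put $q=e^{-6N\sqrt\lambda}$ and $\delta=\lambda q/(48K)$. Let $\psi$ vanish on $(-\infty,2\delta]$ and have a continuous second derivative with values in $[0,1]$, equal to $1$ on $[3\delta,1]$ and to $0$ on $[2,\infty)$. Then $|\psi(r)-\frac12r_+^2|\le3\delta$ for $r\le1$. For a constant $b>0$ chosen below, set

$$(Ay)_1=-\frac{y_1}2,\qquad(Ay)_k=\frac{y_{k-1}-y_k}2\ \ (k\ge2),\qquad\varphi(t)=\frac b2t_1+\sum_{k=2}^K\psi(t_k).$$

Eq.(7) holds for $B\ge1/\delta$. On the unit ball, $g$ is within $3K\delta$ of

$$\widehat g(y)=\frac18\Big(-2by_1+\sum_{k=2}^K(y_{k-1}-y_k)_+^2+4\lambda\|y\|^2\Big).$$

Define $\alpha>0$ by $\cosh\alpha=1+2\lambda$, so that $\alpha\le2\sqrt\lambda$. The minimizers of $\widehat g$ on $\mathbb R^K$ and on $\{y_K=0\}$ are, respectively,

$$y_k^*=\frac{b\cosh(\alpha(K+\frac12-k))}{2\sinh(\frac\alpha2)\sinh(\alpha K)},\qquad y_k^\circ=\frac{b\sinh(\alpha(K-k))}{2\sinh(\frac\alpha2)\cosh(\alpha(K-\frac12))}.$$

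Indeed, both sequences are nonincreasing and solve the optimality equations $y_{k-1}+y_{k+1}=2y_k\cosh\alpha$ with $y_0-y_1=b$. The end conditions are $y^*_{K+1}=y^*_K$ and $y_K^\circ=0$. In both cases the optimal value is $-by_1/8$, and

$$\frac{y_1^\circ}{y_1^*}=\frac{\sinh(\alpha(K-1))\sinh(\alpha K)}{\cosh^2(\alpha(K-\frac12))}\le\tanh^2\big(\alpha(K-\tfrac12)\big)\le1-q.$$

Choose $b$ so that $\|y^*\|=1$. Then $b=y_1^*-y_2^*+4\lambda y_1^*\le13$, so we may take $H=7+2\sqrt K$ and $\beta=1$. Strong convexity gives $\Delta:=-\widehat g(y^*)\ge\lambda/2$, and hence $3K\delta\le\Delta q/8$. Theorem 1 gives an instance with initial gap at most $2\Delta$ and error at least $\Delta q/4$. It satisfies Eq.(2) with $(\mu,L,M)=(\lambda,3+\lambda,0)$.

- For the convex class, take $\lambda=N^{-2}$, $r=R$ and $a=LR^2/4$. The error is at least $e^{-6}LR^2/(32N^2)$.
- For the strongly convex class, take $\lambda=3\mu/(L-\mu)\le6\mu/L$, $a=\mathcal V_0/(2\Delta)$ and $r^2=a\lambda/\mu$. Then $(a/r)^2\le\mathcal V_0L^2/\mu$. If $N\le\frac1{15}\sqrt{L/\mu}\,\ln\frac{\mathcal V_0}{16\epsilon}$, then $q\ge16\epsilon/\mathcal V_0$, and the error is at least $\mathcal V_0q/8\ge2\epsilon$.

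Because $N\le T$, the required $B$ is in every case polynomial in the quantities appearing in the dimension condition of the relevant corollary.

**The term in $\sigma$.** This is the classical two-point argument, and it applies even with full access to the samples. Let $F(x,\xi)=\frac\mu2\|x\|^2-\xi\langle e_1,x\rangle$ with $\xi\sim\mathcal N(\pm d,\sigma^2/4)$. Eq.(6) holds. For $d\le\sigma/(4\sqrt N)$, Pinsker's inequality bounds the total variation distance between the two laws of $N$ samples by $1/2$. One of the two errors is then at least a quarter of the minimum over $x$ of the sum of the two excess losses.

- For $\mu=0$, use radius $R$ and $d=\sigma/(4\sqrt N)$. The minimum is $2dR$.
- For $\mu>0$, use radius $d/\mu$ and $d=\min\{\sigma/(4\sqrt N),\sqrt{2\mu\mathcal V_0}\}$. The minimum is $d^2/\mu$.

Corollary 1 follows. For Corollary 2, the condition $\epsilon\le c\mathcal V_0$ rules out the alternatives in which the lower bound on the error is a constant multiple of $\mathcal V_0$. $\blacksquare$

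## Appendix C: Proof of Theorem 2

**Lemma 5** *Let $h_1$ be continuous and $\lambda$-strongly convex on $\mathcal X$. Let $p$ minimize $f+h_1$, and let $\widehat p$ minimize $\widehat f+h_1$, where $\widehat f$ averages $b$ independent sampled losses. Then $\mathbb E\|\widehat p-p\|^2\le\sigma^2/(\lambda^2b)$.*

*Proof.* Extend all functions by $+\infty$ outside $\mathcal X$. The sum rule gives $g\in\partial f(p)$ with $-g\in\partial h_1(p)$. Suppose there is a selection $Y(\xi)\in\partial F(p,\xi)$ with mean $g$ and variance at most $\sigma^2$. If $\bar Y$ is its sample average, then $\bar Y-g\in\partial(\widehat f+h_1)(p)$. Hence $\lambda\|\widehat p-p\|\le\|\bar Y-g\|$, and the lemma follows.

It remains to find $Y$, because $g$ need not equal $f'(p)$. Let $\mathcal M$ be the set of means of almost sure selections of $\partial F(p,\xi)$ with variance at most $\sigma^2$. This set is convex and is preserved by adding normal vectors of $\mathcal X$ at $p$.

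Suppose $p_l\to p$ and that selections $Y_l(\xi)\in\partial F(p_l,\xi)$ have variance at most $\sigma^2$ and convergent means. They are bounded in $L^2$. By weak compactness and Mazur's lemma, suitable convex combinations of their tails converge in $L^2$, and almost surely, to some $Y$ with variance at most $\sigma^2$. Take the same combinations of the inequalities

$$F(x,\xi)\ge F(p_l,\xi)+\langle Y_l,x-p\rangle+\langle Y_l,p-p_l\rangle.$$

The last term tends to zero in $L^2$, and $F(p_l,\xi)\to F(p,\xi)$. Passing to a subsequence shows that $Y(\xi)\in\partial F(p,\xi)$ almost surely. So $\lim\mathbb EY_l\in\mathcal M$.

Taking $p_l=p$ shows that $\mathcal M$ is closed. Taking $Y_l=G(p_l,\cdot)$ shows that it contains every limit of gradients $\nabla f(p_l)$ with $p_l\to p$. For a closed proper convex function whose domain has nonempty interior, $\partial f(p)$ is the closed convex hull of such limits plus the normal cone of the domain [18, Theorem 25.6]. Eq.(2) makes $f$ continuous on $\mathcal X$, so this result applies and $g\in\mathcal M$. $\blacksquare$

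**Part (a).** Let $\phi_k=\phi+\sum_{i\le k}\frac{\lambda_i}2\|\cdot-x_{i-1}\|^2$, let $p_k$ minimize $\phi_k$, and put $p_0=x^*$. Apply Lemma 5 conditionally on the earlier stages. Since $r_{k-1}^2=2^{5-2k}Rr_k$,

$$\mathbb E\|x_k-p_k\|^2\le\frac{\sigma^2}{\lambda_k^2N_k}=\frac{4^{5-k}Q}{N_k}\,r_k^2\le\frac{r_k^2}4.\tag{12}$$

From here on we use only $\mathbb E\|x_k-p_k\|^2\le r_k^2$, which also holds for $k=0$. We have

$$\phi_k(p_k)\le\phi_{k-1}(p_{k-1})+\tfrac{\lambda_k}2\|p_{k-1}-x_{k-1}\|^2.$$

Summing gives $\mathbb E\phi(p_J)\le\phi(x^*)+\sum_k\lambda_kr_{k-1}^2/2\le\phi(x^*)+\epsilon/2$.

Write $G=G(x_J,\xi)$ and $d=G-f'(x_J)$. Eq.(2) and $\gamma\ge2L$ imply

$$\phi(\widehat x)\le f(x_J)+\Big[\langle G,\widehat x-x_J\rangle+h(\widehat x)+\frac\gamma2\|\widehat x-x_J\|^2\Big]+\frac{(M+\|d\|)^2}\gamma.$$

Replacing $\widehat x$ by $p_J$ cannot decrease the bracket. Since $\xi$ is fresh, $\mathbb E\langle d,p_J-x_J\rangle=0$. Convexity of $f$ then gives

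$$\mathbb E\phi(\widehat x)\le\mathbb E\phi(p_J)+\frac{\gamma r_J^2}2+\frac{(M+\sigma)^2}\gamma\le\phi(x^*)+\epsilon.$$

To count samples, note that $2\gamma R^2/\epsilon\le9\Gamma^2(1+Q)$ and that $r_k^2\le2^{-2^k}R^2$ for $k\ge1$. Hence

$$J\le1+\log_2\log_2\big(9\Gamma^2(1+Q)\big)\le\log_2\log_2\Gamma+Q+3.$$

The total number of samples is at most $1+J+4^6Q/3$, as required.

**Part (b).** Let $\Psi$ be the objective in Step 3, and let $\widehat p$ be its minimizer. We use the center-of-gravity method [5, Section 2.1]. After $l$ steps, either it has found a minimizer or its localization set has at most $(1-1/e)^l$ times the original volume. Every discarded point has value at least that of the best point $\widetilde p$ found.

For $\alpha\in(0,1)$, take $l=\lceil3n\ln(2/\alpha)\rceil$. Unless $\widetilde p=\widehat p$, at least half the volume of $\widehat p+\alpha(\mathcal X-\widehat p)$ has been discarded. Let $\bar\Psi$ be the average of $\Psi-\Psi(\widehat p)$ over $\mathcal X$. By convexity,

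$$\tfrac{\lambda_k}2\|\widetilde p-\widehat p\|^2\le\Psi(\widetilde p)-\Psi(\widehat p)\le2\alpha\bar\Psi.$$

Bounding the expected norm of a subgradient at each fixed interior point gives $\mathbb E\bar\Psi\le2R(G_0+\sigma+2R\sum_{i\le k}\lambda_i)$. Since $R/r_J\le\max\{8,(R/r_{J-1})^3\}$, the minimality of $J$ makes $R/r_J$ polynomial in $\Gamma+Q$. So $\mathbb E\|\widetilde p-\widehat p\|^2\le r_k^2/4$ for some $1/\alpha$ polynomial in $\Gamma+Q+G_0R/\epsilon$.

Set $x_k=\widetilde p$. Eq.(12), applied to $\widehat p$, and Minkowski's inequality give $\mathbb E\|x_k-p_k\|^2\le r_k^2$. This is all that part (a) requires.

**Part (c).** Enlarge $\sigma$ if necessary so that $\sigma^2\ge\mu\epsilon$, and put $r_*=\sqrt{\epsilon/\mu}$. Suppose $\mathbb E\|x-x^*\|^2\le r^2$. The minimizer of $\phi+\frac\lambda2\|\cdot-x\|^2$ lies within $\frac\lambda\mu\|x-x^*\|$ of $x^*$. By Lemma 5, its empirical version with $b$ fresh samples has root mean square distance from $x^*$ at most

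$$\frac{\lambda r}\mu+\frac\sigma{\lambda\sqrt b}.$$

For $b=\lceil4^{2-j}\sigma^2/(\mu\epsilon)\rceil$ and the best $\lambda$, this is at most $\sqrt{2^jr_*r}$. Such a step replaces $\ell=\log_2(r/r_*)$ by $(\ell+j)/2$.

Start from $r^2=2\mathcal V_0/\mu$, and perform the steps $j=j_0,\dots,1$ with $j_0=\lceil\log_2\log_2(4+\mathcal V_0/\epsilon)\rceil$. They use $O(j_0+\sigma^2/(\mu\epsilon))$ samples and end with $\ell\le1+\sum_jj2^{-j}\le3$.

The proof of (a) needs only $\mathbb E\|x_0-x^*\|^2\le R^2$, so we can finish with Algorithm 1 and $R=8r_*$. Here $Q=64\sigma^2/(\mu\epsilon)$ and $\Gamma\le4+8L/\mu+M/\sqrt{\mu\epsilon}$. $\blacksquare$

## Appendix D: Proof of Theorem 3

By rescaling, assume $R=\sigma=1$. Define

$$M_k=(4N^2)^{2^k-1},\qquad\theta_k=\frac1{4NM_k}\ \ (0\le k<N),\qquad\theta_N=0,\qquad\Sigma=\sum_{k=1}^NM_k,\qquad\tau=\frac1{4\Sigma}.$$

By induction, $M_k=N^k/(\theta_0\cdots\theta_{k-1})$ for $k\le N$.

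Let $D$ be large. Index the coordinates by the sets $E\subseteq[D]$ with $|E|\le N$, leaving any further coordinates unused. Let $x^{(k)}$ be the part of $x$ indexed by sets of size $k$. For $\omega\in[D]$, define the vector $W_{k,\omega}x$, indexed by those same sets, by

$$(W_{k,\omega}x)_E=\begin{cases}x_E+\theta_k\,x_{E\cup\{\omega\}},&\omega\notin E,\\0,&\omega\in E.\end{cases}$$

The second summand is absent when $k=N$. With $\omega$ uniform on $[D]$, let

$$F(x,\omega)=-W_{0,\omega}x+\sum_{k=1}^NM_k\sqrt{\|W_{k,\omega}x\|^2+\tau^2},$$

$$f_0(x)=-x_\emptyset+\sum_{k=1}^NM_k\sqrt{\|x^{(k)}\|^2+\tau^2}.$$

**Membership in the class.** Each $F(\cdot,\omega)$ is convex. Since $\|W_{k,\omega}\|\le2$, its gradient has Lipschitz constant at most

$$4\Sigma/\tau=16\Sigma^2\le(2N)^{2^{N+2}}\le L+M.$$

The unit ball has diameter $2$, so Eq.(2) follows.

Below, $o(1)$ refers to $D\to\infty$ with $N$ fixed, uniformly over the unit ball. We have $\sum_\omega\sum_{E\ni\omega}x_E^2\le N$. So with probability at least $1-N/\sqrt D$, the part of $x$ on sets containing $\omega$ has norm at most $D^{-1/4}$. In that case $\|W_{k,\omega}x-x^{(k)}\|\le2D^{-1/4}$ for all $k$.

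If a vector $y$ is supported on sets of size $k$ that avoid $\omega$, then $\|W_{k,\omega}^\top y-y\|=\theta_k\|y\|$. Also, the map $y\mapsto y/\sqrt{\|y\|^2+\tau^2}$ is $1/\tau$-Lipschitz and is bounded in norm by $1$. With probability $1-o(1)$, we therefore have

$$|F(x,\omega)-f_0(x)|=o(1),\qquad\|\nabla F(x,\omega)-\nabla f_0(x)\|\le\sum_{k<N}M_k\theta_k+o(1)=\tfrac14+o(1).$$

All these values and gradients are bounded in terms of $N$ alone. Consequently $|f-f_0|=o(1)$ and

$$\mathbb E\exp\{\|\nabla F-\nabla f\|^2\}\le e^{1/4}+o(1).$$

Fix $D$ so that Eq.(6) holds and $|f-f_0|\le1/8$. Since $f_0(e_\emptyset)=-3/4$, the minimum of $f$ on the ball is at most $-5/8$.

**A direction that no sample sees.** Let $S$ be the set of identities drawn, so $|S|\le N$. Put

$$v_S=\sum_{E\subseteq S}\frac{(-1)^{|E|}}{\theta_0\cdots\theta_{|E|-1}}\,e_E.$$

Then $W_{k,\omega}v_S=0$ for all $k$ and all $\omega\in S$. To check this, take $E$ with $\omega\notin E$. If $E\subseteq S$, then $|E|<N$ and the two summands cancel. Otherwise both vanish.

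If $\langle v_S,x\rangle=0$, the Cauchy–Schwarz inequality gives

$$x_\emptyset\le\sum_{k=1}^N\frac{N^{k/2}\|x^{(k)}\|}{\theta_0\cdots\theta_{k-1}}\le\sum_{k=1}^NM_k\|x^{(k)}\|.$$

Hence $f_0(x)\ge0$, and $f(x)\ge-1/8$ if $x$ also lies in the ball.

**Symmetry.** Give the estimator the instance $x\mapsto F(Ox,\omega)$, where $O$ is a uniformly random orthogonal matrix. Condition on the identities drawn and on the estimator's randomness. Let $P_S$ be the orthogonal projection onto $v_S^\perp$. The matrices $O$ and $(2P_S-I)O$ have the same law and produce identical sampled functions, so they produce the same $\widehat x$. By convexity,

$$\mathbb Ef(O\widehat x)=\tfrac12\,\mathbb E\big[f(O\widehat x)+f((2P_S-I)O\widehat x)\big]\ge\mathbb Ef(P_SO\widehat x)\ge-\tfrac18.$$

The error averaged over $O$ is therefore at least $1/2$, and some fixed $O$ gives the required instance. $\blacksquare$
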